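# Minimax Importance Weighting Correction of Regularized Least-Squares under Target Shift, with or without a Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting (IW) removes the bias caused by dataset shift, but the weights can be large. Under target shift, importance weighted kernel ridge regression (IW-KRR) is known to keep the classical rate when all conditional moments of the weight obey a Bernstein bound uniformly in the input. We replace this requirement by a single conditional moment, which need only be integrable in the input and which allows weights of infinite variance. We determine the minimax rate without logarithmic loss and find three regimes. The rate is attained, under an arbitrary dataset shift, by kernel ridge regression with weights trimmed by a semidefinite program. We also find the exact worst-case rate of IW-KRR, which is optimal only on two edges of the parameter range. On part of the range, every weighting that depends on the label alone, clipping included, is polynomially suboptimal.

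## 1 Introduction

A predictor is often tested on a distribution other than the one it was trained on. Under covariate shift the input marginal changes and the law of the label given the input is preserved. Under target shift the label marginal changes and the law of the input given the label is preserved. In both cases, weighting each observation by the density ratio $w$ gives an unbiased estimate of the test risk [Shimodaira, 2000]. Large values of $w$ make this estimate unreliable [Cortes et al., 2010].

Gogolashvili [2022] analysed IW-KRR for a target of regularity $r$ and a kernel with capacity exponent $s$. Under target shift, Theorem 5 of that paper gives the $L^2$ rate $n^{-r/(2r+s)}$, provided that all moments of $w$ given the input satisfy a uniform Bernstein condition. Under covariate shift, its Theorem 4 gives $n^{-r/(2r+s+q(1-s))}$, where $q\in[0,1]$ indexes another Bernstein condition. A later version adds a matching lower bound for bounded label weights [Gogolashvili, 2026]. Liu and Guo [2026] treat estimated label weights when the true ratio lies in an RKHS, and is therefore bounded.

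Heavier tails have been studied under covariate shift, usually by clipping the weights. Ma et al. [2023] assume a second moment and bounded eigenfunctions. Gogolashvili et al. [2023] and Fan et al. [2025] assume moments of every order, and the latter come arbitrarily close to the no-shift exponent. Liu et al. [2026] estimate a ratio with more than two moments. Clipping an input weight leaves the regression function unchanged. Clipping a label weight does not, so these results do not transfer to target shift.

This leaves three questions. What is the best rate under target shift once the Bernstein condition fails? Does IW-KRR attain it? If not, does some other function of the label give better weights?

We answer them under one condition: the function $x\mapsto\mathbb E^{\rm te}[w^a\mid x]$ belongs to $L^{1/q}$, where $a\in(0,1]$ and $q\in[0,1]$. Theorems 1 and 2 give the minimax rate for every $(a,q)$. The case $a=1$ recovers both rates of Gogolashvili [2022] from second moments alone. Theorem 3 shows that IW-KRR is optimal exactly when $a=1$ or $q=1$. Theorem 4 shows that optimal weights must sometimes use the inputs, although the density ratio depends only on the label.

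Several ingredients come from other areas. The exponent $a/(1+a)$ and lower bounds built on rare responses are familiar from estimation without a variance [Cherapanamjeri et al., 2022; Tajdini et al., 2026]. Semidefinite reweighting is used in robust mean estimation [Cheng et al., 2019], where the spectral constraint is placed on the retained points. We place it on the discarded points. Proposition 6 adapts the barrier method of Batson et al. [2012], in the randomized online form of Cohen et al. [2016]. The confidence amplification follows Hsu and Sabato [2016].

Section 2 describes the problem and the algorithm. Section 3 gives the minimax rate, and Section 4 examines weights that depend only on the label. The proofs follow the references.

## 2 The Learning Problem under Distribution Shift

Let $\rho^{\rm te}\ll\rho^{\rm tr}$ be distributions on $Z=X\times[-M,M]$, with known ratio $w=d\rho^{\rm te}/d\rho^{\rm tr}$. We observe independent points $z_i=(x_i,y_i)\sim\rho^{\rm tr}$, $i\le n$, and write $w_i=w(z_i)$. Covariate shift means that $w$ depends only on $x$. Target shift means that it depends only on $y$.

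### 2.1 Notation and Auxiliary Operators

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H$. Write $K_x=K(\cdot,x)$, $K_i=K_{x_i}$ and $(f\otimes f')h=\langle f',h\rangle f$. The norm of $L^p(\rho_X^{\rm te})$ is $\|\cdot\|_p$. Let $T=\mathbb E^{\rm te}[K_x\otimes K_x]$ be the covariance operator and $L$ the integral operator of $K$ on $L^2(\rho_X^{\rm te})$.

The target $f_{\mathcal H}$ is the projection of the test regression function onto the closure of $\mathcal H$ in $L^2(\rho_X^{\rm te})$. The model may be misspecified.

### 2.2 Weighted Risk Minimization with Trimmed Weights

Given weights $v_i\ge0$ and $\lambda>0$, put $f^{(0)}=0$ and
$$
f^{(j)}=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n v_i(f(x_i)-y_i)^2+\lambda\|f-f^{(j-1)}\|_{\mathcal H}^2\Big\}.\tag{1}
$$
The function $f^{(1)}$ is weighted kernel ridge regression (W-KRR), and IW-KRR is the case $v_i=w_i$. Further iterations are needed only when $r>1$.

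Our weights are obtained in two steps. First compute
$$
\hat B=\lambda I+\frac1n\sum_i\min(w_i,n\lambda)\,K_i\otimes K_i,\qquad \hat N_i=\langle K_i,\hat B^{-1}K_i\rangle .
$$
Then solve
$$
\max_{t\in[0,1]^n}\ \sum_i t_iw_i^2\hat N_i\qquad\text{subject to}\qquad\sum_i t_i\,\frac{K_i\otimes K_i}{\hat N_i}\preceq900\,\hat B.\tag{2}
$$
Terms with $K_i=0$ are omitted, and ties are broken by least Euclidean norm. This is a semidefinite program on the span of the $K_i$. The *trimmed estimator* is $f^{(J)}$, with $v_i=(1-t_i)w_i$ and $J=\lceil r\rceil$.

Program (2) discards the most influential points, as long as few of them point in any one direction. For a diagonal kernel it discards the 900 largest weights at each input. Its only tuning parameter is $\lambda$.

To reach confidence $1-\delta$, take $k=2\lceil2\log(1/\delta)\rceil+1$ disjoint blocks of size $\lfloor n/k\rfloor$. On block $l$, compute $\hat B_l$ and the trimmed estimator $f_l$. Define
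$$
\operatorname{dist}(f,f')=\operatorname*{median}_l\|\hat B_l^{1/2}(f-f')\|_{\mathcal H}.
$$
The final estimator $\hat f_\lambda$ is the first $f_j$ that minimizes $\operatorname{median}_l\operatorname{dist}(f_j,f_l)$.

## 3 Learning Guarantees

The first two assumptions are standard [Caponnetto and De Vito, 2007].

**Assumption 1.** For some $r\ge1/2$ and $R>0$, $f_{\mathcal H}=L^rh$ with $\|h\|_2\le R$.

**Assumption 2.** For some $s\in(0,1]$ and $E_s\ge1$, $\operatorname{Tr}[T(T+\lambda)^{-1}]\le E_s^2\lambda^{-s}$ for all $\lambda\in(0,1]$.

**Assumption 3.** For some $a\in(0,1]$, $q\in[0,1]$ and $W\ge1$, the function $g(x)=\mathbb E^{\rm te}[w^a\mid x]$ satisfies $\|g\|_{1/q}\le W^a$, where $1/0=\infty$.

At $q=0$ this is a uniform conditional bound. At $q=1$ it reads $\mathbb E^{\rm tr}w^{1+a}\le W^a$, which under target shift involves only the label marginals. For $a<1$ the variance of $w$ may be infinite. The second-moment cases of Assumptions 3 and 4 of Gogolashvili [2022] correspond to $(a,q)=(1,q)$ and $(1,0)$, respectively.

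All our rates have the form $(W/n)^{\alpha(G)}$, where
$$
\alpha(G)=\frac{ra}{r(1+a)+G}.
$$
Put $c=q-\frac{1-a}{2}$ and $c_+=\max(c,0)$, and define
$$
\Gamma=c_++s(a-c_+)_+=
\begin{cases}
sa, & q\le\frac{1-a}2,\\[2pt]
sa+(1-s)c, & \frac{1-a}2\le q\le\frac{1+a}2,\\[2pt]
c, & q\ge\frac{1+a}2.
\end{cases}
$$

### 3.1 Trimmed Weighting under an Arbitrary Shift

**Theorem 1 (Upper bound).** There is a universal constant $C_0$ with the following property. Suppose that Assumptions 1–3 hold, that $\delta\in(0,1)$, and that
$$
\lambda=\Big[C_0\Big(\frac{E_s^2W\log(3/\delta)}{n}\Big)^{a}\Big]^{\frac1{r(1+a)+\Gamma}}\le1 .
$$
Then, with probability at least $1-\delta$,
$$
\|\hat f_\lambda-f_{\mathcal H}\|_2\le18\,C_0\lceil r\rceil(M+R)\Big(\frac{E_s^2W\log(3/\delta)}{n}\Big)^{\alpha(\Gamma)} .
$$

For $a=1$ the exponent is $r/(2r+s+q(1-s))$. Thus Theorem 1 yields the rates of Theorems 4 and 5 of Gogolashvili [2022] without any moment beyond the second, and with $\log(3/\delta)$ in place of $\log^2(6/\delta)$. It also covers shifts of neither type. The constant $C_0$ is large, and we have not optimized it.

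### 3.2 Optimality under Target Shift

**Theorem 2 (Lower bound).** Fix $r,s,a,q,M,R$ as above, and let $W^a\ge2$ and $n\ge W$. There is a finite family of target shift problems satisfying Assumptions 1–3, with $E_s=1$ and test regression function in $\mathcal H$, such that every estimator $\tilde f$ has
$$
\mathbb P\Big(\|\tilde f-f_{\mathcal H}\|_2\ge\frac{\min(M,R)}{48}\Big(\frac Wn\Big)^{\alpha(\Gamma)}\Big)\ge\frac14
$$
on some member of the family. All members have the same kernel, the same two label marginals and the same test input marginal.

Three consequences follow.

First, at fixed confidence $\delta<1/4$, the minimax error is of order $(W/n)^{\alpha(\Gamma)}$, in both $n$ and $W$. Unlabeled test inputs cannot improve it. Here the worst case is over all kernels and distributions satisfying the assumptions, and the hard family depends on $n$.

Second, under Assumption 3 target shift is as hard as any dataset shift. The difference between the two rates of Gogolashvili [2022] is the difference between $q=0$ and $q>0$, and it occurs within target shift itself.

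Third, capacity does not affect the rate when $q\ge(1+a)/2$. In particular, if only a moment of the label ratio is bounded ($q=1$), the optimal exponent is $\frac{2r}{2r+1}\cdot\frac a{1+a}$ for every $s$.

## 4 Effect of Using Weights That Depend Only on the Label

In this section $r\in[1/2,1]$. A *hard problem* is a target shift problem satisfying Assumptions 1–3 with $E_s=1$ and test regression function in $\mathcal H$. The lower bounds assume that $W^a\ge2$ and that $n/W$ exceeds a constant depending on $r,s,a,q,M,R$. The constant $c_0>0$ depends only on $M$ and $R$.

### 4.1 The Exact Rate of IW-KRR

Define
$$
\Gamma_{\rm IW}=s(1-q)+\max(c,sc)=\Gamma+s\min\Big\{\frac{1-a}2,\,1-q\Big\}.
$$

**Theorem 3 (IW-KRR).**

(i) Suppose that Assumptions 1–3 hold, and choose $\lambda$ so that $\lambda^{r(1+a)+\Gamma_{\rm IW}}=(12E_s/\delta)^{1+a}(W/n)^a$. If $\lambda\le1$, then IW-KRR has error at most $(M+2R)\lambda^r$ with probability at least $1-\delta$.

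(ii) There is a hard problem on which, with probability at least $1/2$, IW-KRR has error at least $c_0(W/n)^{\alpha(\Gamma_{\rm IW})}$ for all regularization parameters simultaneously.

Hence IW-KRR attains the minimax rate if and only if $a=1$ or $q=1$.

### 4.2 Other Functions of the Label

**Theorem 4 (W-KRR).** Let $a<1$ and $1/2<q<1$, and put $\Gamma_Y=c+as(1-q)$. Then $\Gamma_Y>\Gamma$. There is a hard problem on which, with probability at least $1/2$, W-KRR with weights $v_i=v(y_i)$ has error at least $c_0(W/n)^{\alpha(\Gamma_Y)}$, simultaneously for all functions $v\ge0$ and all regularization parameters.

Because the bound is simultaneous, it covers clipped, normalized and estimated label weights, however they are tuned. For example, let $r=s=a=1/2$ and $q=3/4$. The minimax rate is $n^{-1/5}$, no label weighting does better than $n^{-4/21}$, and IW-KRR has rate $n^{-2/11}$.

## 5 Conclusion

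We have determined the minimax rate of kernel regression under target shift when one conditional moment of the weights is controlled. IW-KRR is optimal when that moment is a variance or is only a marginal bound. In all other cases it loses a power of $n$, which trimming the weights according to the inputs recovers. We have assumed that $w$ is known and that $\lambda$ is tuned to the problem parameters. We do not claim that the dependence on $\delta$ is optimal.

## 6 Proofs

Fix $\lambda\in(0,1]$. Put $B=T+\lambda$ and $\|f\|_B=\|B^{1/2}f\|_{\mathcal H}$, so that $\|f\|_2\le\|f\|_B$. Define
$$
\phi=B^{-1/2}K_x,\qquad N=\|\phi\|_{\mathcal H}^2,\qquad\theta=\phi/\sqrt N,\qquad u=w\sqrt N/n,
$$
with $\theta=0$ when $N=0$. A subscript $i$ denotes evaluation at $z_i$. We have
$$
N\le\lambda^{-1},\qquad\|N\|_1\le E_s^2\lambda^{-s},\qquad\mathbb E^{\rm te}[\phi\otimes\phi]\preceq I.\tag{3}
$$
For a set $S$ of indices, write $|u|_S=(\sum_{i\in S}u_i^2)^{1/2}$. Call $S$ *spread* if $\sum_{i\in S}\theta_i\otimes\theta_i\preceq14I$. For $b\in[0,1]^n$, define
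$$
D(b)=\sum_{\zeta\in\{K_x,\ y/M\}}\Big\|\sum_ib_iu_i\,\theta_i\otimes\zeta_i-\mathbb E^{\rm te}[\phi\otimes\zeta]\Big\|_{\rm HS}.
$$

Two inequalities hold for any Hilbert-valued function $\zeta$ with $\|\zeta\|\le1$. If $\sum_i b_i\theta_i\otimes\theta_i\preceq C^2I$, then for all real $\beta_i$,
$$
\Big\|\sum_ib_i\beta_i\,\theta_i\otimes\zeta_i\Big\|_{\rm HS}\le C\Big(\sum_i\beta_i^2\Big)^{1/2}.\tag{4}
$$
For measurable $U\subset Z$,
$$
\big\|\mathbb E^{\rm te}[1_U\,\phi\otimes\zeta]\big\|_{\rm HS}\le\|\rho^{\rm te}(U\mid x)\|_2.\tag{5}
$$
To prove them, pair with an operator $Q$ satisfying $\|Q\|_{\rm HS}\le1$ and apply Cauchy–Schwarz, using $\sum_i b_i\|Q^*\theta_i\|^2\le C^2$ and $\mathbb E^{\rm te}\|Q^*\phi\|^2\le1$, respectively.

The first proposition reduces the error of (1) to $D$. Put $f_\lambda^{(j)}=(I-\lambda^jB^{-j})f_{\mathcal H}$.

**Proposition 5.** We have $\|f_\lambda^{(J)}-f_{\mathcal H}\|_2\le R\lambda^r$. If $v_i=b_iw_i$ and $D(b)\le\lambda^r/2$, then
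$$
\|f^{(J)}-f_\lambda^{(J)}\|_B\le J(M+R)\lambda^r.
$$

*Proof.* By Assumption 1, $f_{\mathcal H}=T^{r-1/2}h_0$ with $\|h_0\|_{\mathcal H}\le R$. Hence $\|f_\lambda^{(j)}\|_{\mathcal H}\le R$. The first claim follows from $\|T^r\lambda^JB^{-J}\|\le\lambda^r$.

Let $T_v=\frac1n\sum v_iK_i\otimes K_i$, $g_v=\frac1n\sum v_iy_iK_i$ and $B_v=T_v+\lambda$. Since $\mathbb E^{\rm te}[yK_x]=Tf_{\mathcal H}$,
$$
\|B^{-1/2}(T_v-T)\|\le D(b),\qquad\|B^{-1/2}(g_v-Tf_{\mathcal H})\|\le MD(b).
$$
As $D(b)\le\sqrt\lambda/2$, the first bound gives $B_v\succeq B/2$. The errors $e_j=f^{(j)}-f_\lambda^{(j)}$ satisfy $e_0=0$ and
$$
B_ve_j=(g_v-Tf_{\mathcal H})-(T_v-T)f_\lambda^{(j)}+\lambda e_{j-1}.
$$
Therefore $\|B_v^{1/2}e_j\|\le\sqrt2(M+R)D(b)+\|B_v^{1/2}e_{j-1}\|$, and so $\|e_J\|_B\le2J(M+R)D(b)$. ∎

The second proposition partitions a random set of vectors into spread sets.

**Proposition 6.** Let $0<p\le1/6$, and let $\theta_1,\theta_2,\dots$ be finitely many fixed unit vectors with $p\sum_i\theta_i\otimes\theta_i\preceq2I$. Put $\sigma_i=p\sum_{j<i}\langle\theta_i,\theta_j\rangle^2$. Declare each index active independently with probability $p$. Then the active indices can be partitioned into spread sets $S_0,S_1,\dots$ so that
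$$
\mathbb P(i\in S_k)\le\tfrac12\,4^{-k}p\,\sigma_i\qquad(k\ge1).
$$

*Proof.* Let $\chi_i$ be the indicator that $i$ is active. Maintain operators $F_0,F_1,\dots$, all initially equal to $8I$. At step $i$, compute $\ell_{ik}=\langle\theta_i,F_k^{-1}\theta_i\rangle$, and let $k(i)$ be the least $k$ with $\ell_{ik}\le1/2$. It exists because only finitely many $F_k$ have been changed. Add $(3p-\chi_i)\theta_i\otimes\theta_i$ to $F_{k(i)}$, and put $i$ in $S_{k(i)}$ if $\chi_i=1$.

Before the update, $\theta_i\otimes\theta_i\preceq F_{k(i)}/2$. Hence every $F_k$ stays positive and invertible. Positivity at the end gives $\sum_{S_k}\theta_i\otimes\theta_i\preceq(8+3\cdot2)I$, so each $S_k$ is spread.

Write $F=F_{k(i)}$ and $\ell=\ell_{i,k(i)}$. By the Sherman–Morrison formula, the update subtracts $\gamma\,(F^{-1}\theta_i)\otimes(F^{-1}\theta_i)$ from $F^{-1}$, where
$$
\gamma=\frac{3p-\chi_i}{1+(3p-\chi_i)\ell},\qquad\mathbb E[\gamma\mid\chi_1,\dots,\chi_{i-1}]\ge\frac{3p(1-p)}{1+3p/2}-2p\ge0 .
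$$
Thus $\mathbb EF_k^{-1}\preceq I/8$ at all times, and $\mathbb E\ell_{ik}\le1/8$.

Before step $i$ we also have $F_k\preceq8I+3Q$, where $Q=p\sum_{j<i,\,k(j)=k}\theta_j\otimes\theta_j$. Hence $F_k^{-1}\succeq I/8-3Q/64$, and the variable
$$
\ell_{ik}-\tfrac18+\tfrac3{64}\langle\theta_i,Q\theta_i\rangle
$$
is nonnegative. It exceeds $3/8$ when $k(i)>k$. Markov's inequality gives
$$
\mathbb P(k(i)>k)\le\tfrac18\mathbb E\langle\theta_i,Q\theta_i\rangle\le\tfrac18\sigma_i\max_j\mathbb P(k(j)\ge k).
$$
Since $\sigma_i\le2$, induction gives $\max_j\mathbb P(k(j)\ge k)\le4^{-k}$. Therefore $\mathbb P(k(i)\ge k)\le4^{-k}\sigma_i/2$ for $k\ge1$. The claim follows because $k(i)$ is independent of $\chi_i$. ∎

### 6.1 Upper Bounds

For measurable $A\subset X$, define $\eta_1,\eta_2\ge0$ by
$$
\eta_1^{1+a}=n^{-a}\|1_{A^c}\,gN^a\|_{2/(1+a)},\qquad\eta_2^{1+a}=n^{-a}\|1_A\,gN^{(1+a)/2}\|_1 .
$$
The next proposition shows that deleting one spread set leaves a well-behaved sample.

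**Proposition 7.** Let $\eta>0$ satisfy $\eta\ge\eta_1+\eta_2$. With probability at least $9/10$ there is a spread set $S\subset\{1,\dots,n\}$ with
$$
|u|_{S^c}\le405\eta,\qquad D(1_{S^c})\le405\eta .
$$

*Proof.* Put $\xi=wN/n$ and $\varepsilon(x)=(\mathbb E^{\rm te}[\xi^a\mid x])^{1/(1+a)}$, so that $\eta_1=\|1_{A^c}\varepsilon\|_2$. Let
$$
U=\{z:\ x\notin A,\ \xi>\varepsilon(x)\},\qquad V=\{i\le n:\ z_i\notin U\}.
$$
For almost every $x\notin A$, the definition of $\varepsilon$ gives
$$
\rho^{\rm te}(U\mid x)\le\varepsilon,\qquad\mathbb E^{\rm te}[\xi1_{U^c}\mid x]\le\varepsilon^2,\qquad\mathbb E^{\rm te}[\xi^{-1}1_U\mid x]\le1.\tag{6}
$$
The first bound is Markov's inequality. The second uses $\xi\le\varepsilon^{1-a}\xi^a$ off $U$, and the third follows from the first.

*Points outside $U$.* Among these points, those with $x_i\notin A$ satisfy $\mathbb E\sum u_i^2\le\eta_1^2$, by (6). Those with $x_i\in A$ satisfy $\mathbb E\sum u_i^{1+a}=\eta_2^{1+a}$. Since the $\ell^2$ norm is at most the $\ell^{1+a}$ norm, $\mathbb E|u|_V\le\eta$.

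By symmetrization, the expected distance of $\sum_{i\in V}u_i\theta_i\otimes\zeta_i$ from its mean is at most $2\mathbb E|u|_V$. By (5) and (6), that mean is within $\eta_1$ of $\mathbb E^{\rm te}[\phi\otimes\zeta]$. Summing over the two choices of $\zeta$,
$$
\mathbb E|u|_V\le\eta,\qquad\mathbb ED(1_V)\le6\eta.\tag{7}
$$

*Points in $U$.* By (3), (5) and (6),
$$
\Sigma:=n\mathbb E^{\rm tr}[1_U\theta\otimes\theta]=\mathbb E^{\rm te}[\xi^{-1}1_U\phi\otimes\phi]\preceq I,
$$
$$
\Xi:=n\mathbb E^{\rm tr}[1_Uu\,\theta\otimes\theta]=\mathbb E^{\rm te}[1_U\phi\otimes\theta],\qquad\|\Xi\|_{\rm HS}\le\eta .
$$
Define the *cost* of a finite sample as the minimum of $\sum_{k\ge1}|u|_{S_k}$ over all partitions of its points in $U$ into spread sets $S_0,S_1,\dots$. In this definition $u$ and $U$ stay fixed, whatever the sample size. Adding points cannot decrease the cost. We claim that a sample of size $n$ satisfies
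$$
\mathbb P(\mathrm{cost}>30\eta)\le1/30.\tag{8}
$$

Let $m\ge6$ be an integer and $p=1/m$. Draw $mn$ training points and activate each independently with probability $p$. A binomial variable with integer mean has that mean as a median [Kaas and Buhrman, 1980]. Hence at least $n$ points are active with probability at least $1/2$. By monotonicity, the left side of (8) is at most twice the corresponding probability for the active sample.

By the law of large numbers in Hilbert–Schmidt norm, the event
$$
\mathcal E=\Big\{p\sum_{i\le mn}1_U(z_i)\,\theta_i\otimes\theta_i\preceq2I\Big\}
$$
has probability tending to one as $m\to\infty$. Condition on $mn$ points for which $\mathcal E$ holds, and list those in $U$ in decreasing order of $u$. By Proposition 6 and Jensen's inequality, the conditional expected cost of the active sample is at most
$$
\sum_{k\ge1}2^{-k}\Big(\frac p2\sum_iu_i^2\sigma_i\Big)^{1/2}\le\Big(\frac{p^2}2\sum_{j<i}u_iu_j\langle\theta_i,\theta_j\rangle^2\Big)^{1/2}.
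$$
The last sum runs over unordered pairs of points in $U$. The expression in the last parentheses therefore has mean
$$
\frac{p^2}2\binom{mn}2\frac{\|\Xi\|_{\rm HS}^2}{n^2}\le\frac{\eta^2}4.
$$
So the active cost exceeds $30\eta$ with probability at most $1/60+\mathbb P(\mathcal E^c)$. Letting $m\to\infty$ proves (8).

*Conclusion.* By (7), (8) and Markov's inequality, with probability at least $9/10$ we have $|u|_V\le30\eta$, $D(1_V)\le180\eta$ and cost at most $30\eta$. Take $S=S_0$ in an optimal partition. Then $|u|_{S^c}\le60\eta$. Applying (4) to each $S_k$ with $k\ge1$ gives
$$
D(1_{S^c})\le180\eta+2\sqrt{14}\cdot30\eta\le405\eta.\qquad∎
$$

**Proof of Theorem 1.**

*Step 1: the program does nearly as well as $S$.* Work on the event of Proposition 7. Put $\bar\eta=405\eta$ and suppose that $541\bar\eta\le\lambda^r/2$. Consider
$$
B^{-1/2}\hat BB^{-1/2}=\lambda B^{-1}+\frac1n\sum_i\min(w_i,n\lambda)N_i\,\theta_i\otimes\theta_i .
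$$
Each coefficient $\min(w_i,n\lambda)N_i/n$ is at most one, so the terms in $S$ sum to an operator between $0$ and $14I$. Without clipping, the remaining terms together with $\lambda B^{-1}$ would be within $\bar\eta/\sqrt\lambda\le1/2$ of $I$. Clipping subtracts a positive operator of trace at most
$$
\sum_{i\notin S,\ w_i>n\lambda}\frac{w_iN_i}n\le\frac{|u|_{S^c}^2}\lambda\le\frac14.
$$
Consequently
$$
B/4\preceq\hat B\preceq16B,\qquad N_i/16\le\hat N_i\le4N_i.\tag{9}
$$

The vector $1_S$ is feasible in (2), because $16\cdot14\cdot4\le900$. Optimality and feasibility of $t$, together with (9), now give
$$
\sum_i(1-t_i)u_i^2\le64\bar\eta^2,\qquad\sum_it_i\theta_i\otimes\theta_i\preceq240^2I .
$$
Write $1-t=1_{S^c}-t1_{S^c}+(1-t)1_S$. Apply (4) to the second term with $b=t$, and to the third with $b=1_S$. This yields
$$
D(1-t)\le\bar\eta+2(240+8\sqrt{14})\bar\eta\le541\bar\eta\le\lambda^r/2 .
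$$
By Proposition 5, the trimmed estimator satisfies
$$
\|f^{(J)}-f_\lambda^{(J)}\|_B\le\varrho:=J(M+R)\lambda^r.\tag{10}
$$

*Step 2: the choice of $A$.* If $c\le a$, take $A=\emptyset$. We have $N^a\le\lambda^{-c_+}N^{a-c_+}$ and $q+a-c_+\le(1+a)/2$. Hölder's inequality and (3) give
$$
\|gN^a\|_{2/(1+a)}\le\lambda^{-c_+}\|g\|_{1/q}\|N\|_1^{a-c_+}\le(E_s^2W)^a\lambda^{-\Gamma}.
$$

If $c>a$, take $A=\{g>W^a\lambda^{-q}\}$. Here $1\le1/q<2/(1+a)$, so comparison with $\int g^{1/q}\,d\rho_X^{\rm te}\le W^{a/q}$ gives
$$
\|1_Ag\|_1\le W^a\lambda^{1-q},\qquad\|1_{A^c}g\|_{2/(1+a)}\le W^a\lambda^{(1+a)/2-q}.
$$
Using $N\le1/\lambda$, both $\eta_1^{1+a}$ and $\eta_2^{1+a}$ are at most $(W/n)^a\lambda^{-c}$.

In either case we may take
$$
\eta=2\big[(E_s^2W/n)^a\lambda^{-\Gamma}\big]^{1/(1+a)}.
$$

*Step 3: confidence.* Take $C_0\ge32$. We have $k\le4\log(3/\delta)$, and $\lambda\le1$ forces $n\ge k$. Each block therefore has at least $n/(8\log(3/\delta))$ points. Applying Step 2 to a block gives $\eta\le(32/C_0)^{1/2}\lambda^r$. For a large universal $C_0$, the hypothesis of Step 1 holds.

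Call a block good if (9) and (10) hold on it. Blocks are good independently, each with probability at least $9/10$. By Hoeffding's inequality, a majority are good with probability at least $1-e^{-0.32k}\ge1-\delta$. On that event, for all $f,f'$,
$$
\tfrac12\|f-f'\|_B\le\operatorname{dist}(f,f')\le4\|f-f'\|_B .
$$
Every good block has median distance at most $8\varrho$, hence so does the selected block. Two majorities intersect, so $\operatorname{dist}(\hat f_\lambda,f_l)\le8\varrho$ for some good $l$. It follows that $\|\hat f_\lambda-f_\lambda^{(J)}\|_B\le17\varrho$. Adding the approximation error $R\lambda^r$ and substituting the value of $\lambda$ completes the proof. ∎

**Proof of Theorem 3(i).** Take $A=X$, so that $U=\emptyset$ and $V$ is the whole sample. Since $0\le(1+a)/2-c_+\le1-q$, Hölder's inequality gives
$$
\eta_2^{1+a}\le n^{-a}\lambda^{-c_+}W^a\|N\|_1^{(1+a)/2-c_+}\le E_s^{1+a}(W/n)^a\lambda^{-\Gamma_{\rm IW}}=(\delta\lambda^r/12)^{1+a}.
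$$
By (7), $D(1_V)\le\lambda^r/2$ with probability at least $1-\delta$. Apply Proposition 5 with $J=1$. ∎

### 6.2 Lower Bounds

Both constructions specify $\rho^{\rm te}$, with $\rho^{\rm te}(y\ne0)\le1/2$, and weights $w(y)\ge1$ for the nonzero labels. We then set $d\rho^{\rm tr}=d\rho^{\rm te}/w(y)$, choosing $w(0)$ to make the total mass one. This gives $w(0)\in[1/2,1]$ and defines a target shift.

In both constructions, $L$ has at most $\lambda^{-s}$ nonzero eigenvalues, all equal to $\lambda$. Assumption 2 then holds with $E_s=1$, because $\lambda/(\lambda+\mu)\le(\lambda/\mu)^s$ for all $\mu>0$. Assumption 1 becomes $\|f_{\mathcal H}\|_2\le R\lambda^r$.

**Proof of Theorem 2.** Let $\lambda=(W/n)^{a/(r(1+a)+\Gamma)}$ and $\kappa=\min(1/16,R/M)$. Take $d=\lfloor\lambda^{-s}\rfloor$ if $c\le a$, and $d=1$ otherwise. Take $\pi=1/d$ if $c\le0$, and $\pi=\lambda$ otherwise. Then $m=d\pi\in[\lambda,1]$, and in all three regimes $m^cd^{-a}\le2\lambda^\Gamma$. Put
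$$
\epsilon=\kappa\lambda^r/\sqrt m\le\kappa,\qquad\tau=\max(1,4n\pi\epsilon).
$$

The inputs are the pairs $(j,\iota)$ with $j\le d$ and $\iota=\pm1$, each of test mass $\pi/2$, and a point $0$ carrying the remaining mass. The kernel vanishes at $0$, and
$$
K((j,\iota),(j',\iota'))=(\lambda/\pi)\,\iota\iota'\,1\{j=j'\}.
$$
Fix $\omega\in\{\pm1\}^d$. The test label at $(j,\iota)$ is $\iota\omega_jM$ with probability $\epsilon$, and $0$ otherwise. The label at $0$ is $0$. Set $w(\pm M)=\tau$. Each of the labels $\pm M$ has test probability $m\epsilon/2$, so neither label marginal depends on $\omega$.

The regression function equals $\epsilon M\iota\omega_j$ at $(j,\iota)$. It lies in $\mathcal H$ and has $L^2$ norm $\kappa M\lambda^r\le R\lambda^r$. If $\tau=1$, then $g=1$. Otherwise
$$
\|g\|_{1/q}\le1+\epsilon\tau^am^q=1+4^a\kappa^{1+a}W^a\lambda^{-\Gamma}m^cd^{-a}\le1+8\kappa W^a\le W^a .
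$$
Thus Assumptions 1–3 hold.

Draw $\omega$ uniformly. The law of $(x_i,|y_i|)_{i\le n}$ does not depend on $\omega$. With probability at least $1-n\pi\epsilon/\tau\ge3/4$, pair $j$ receives no nonzero label, and then $\omega_j$ is uniform given the data.

Estimate $\omega_j$ by the sign of $\tilde f(j,1)-\tilde f(j,-1)$, breaking ties arbitrarily. The fraction of wrong signs has mean at least $3/8$. It is therefore at least $1/9$ with probability at least $(3/8-1/9)/(8/9)>1/4$. Each wrong sign contributes at least $\pi\epsilon^2M^2$ to the squared error. On that event the error is at least $\epsilon M\sqrt m/3=\kappa M\lambda^r/3$. Since the probability bound holds on average over $\omega$, it holds for some $\omega$. ∎

**Proof of Theorems 3(ii) and 4.** Under the hypotheses of Theorem 4, $c>0$ and $a(1-q)>(a-c)_+$, so $\Gamma_Y>\Gamma$.

Let $G=\Gamma_{\rm IW}$ for Theorem 3(ii) and $G=\Gamma_Y$ for Theorem 4. Put
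$$
\lambda=(W/n)^{a/(r(1+a)+G)},\qquad\kappa=\min\Big(\frac1{26},\frac R{2M}\Big),\qquad d=\lfloor\lambda^{-s}\rfloor-1.
$$
Take $\pi=\lambda^s$ if $c\le0$, and $\pi=\lambda$ otherwise. Take $k=32$ for Theorem 3(ii), and $k=32\lambda^{-2s(1-q)}$ for Theorem 4. Define
$$
\epsilon_*=\kappa\lambda^r/\sqrt\pi,\qquad h=\epsilon_*/\sqrt k,\qquad\epsilon=hk/d,\qquad\tau=n\pi h .
$$
Since $G\ge sa$, we have $n\ge\lambda^{-2r-s}$. When $n/W$ is large, $\lambda$ is small and
$$
d\ge\lambda^{-s}/2,\qquad k/d\le1/642,\qquad n\pi\ge\lambda^{-s},\qquad\tau\ge\kappa\lambda^{-s/2}\ge1 .
$$

*The problem.* The inputs $*,1,\dots,d$ each have test mass $\pi$. The kernel is diagonal, with value $\lambda/\pi$ on these inputs. The remaining mass lies on a point where the kernel and the label vanish.

At each $j\le d$, the test label is $M$ with probability $\epsilon$ and $0$ otherwise, and $w(M)=\tau$. At $*$, it is $y_*$ with probability $\epsilon_*$ and $0$ otherwise. For Theorem 3(ii), take $y_*=-M$ and $w(-M)=1$. For Theorem 4, take $y_*=M$.

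Then $\|f_{\mathcal H}\|_2^2=\kappa^2M^2\lambda^{2r}(1+k/d)\le R^2\lambda^{2r}$. Moreover,
$$
\|g\|_{1/q}\le1+\epsilon\tau^a(d\pi)^q+\epsilon_*w(y_*)^a\pi^q .
$$
For both choices of $G$, the middle term equals
$$
\kappa^{1+a}W^a\lambda^{-G}k^{(1-a)/2}d^{q-1}\pi^c\le12\kappa W^a .
$$
For Theorem 3(ii), the last term is at most $\kappa$. For Theorem 4, it equals $\kappa^{1+a}W^a\lambda^{c-G}k^{-a/2}\le\kappa W^a$. Thus $\|g\|_{1/q}\le1+13\kappa W^a\le W^a$.

*An event of probability at least $1/2$.* For $x\in\{*,1,\dots,d\}$, put
$$
P_x=\frac1{n\pi}\sum_iw_i1\{x_i=x,\ y_i\ne0\},\qquad O_x=\frac1{n\pi}\sum_i1\{x_i=x,\ y_i=0\}.
$$

- Since $\mathbb EO_x\in[1/2,2]$, Chernoff's bound puts every $O_x$ in $[1/4,4]$, except with probability at most $2\lambda^{-s}e^{-\lambda^{-s}/16}$.
- Since $\mathbb EP_*=\epsilon_*$, we have $P_*\le10\epsilon_*$ with probability at least $9/10$.
- Each $j\le d$ receives a nonzero label with probability $1-(1-k/(nd))^n\ge k/(2d)$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $k/4$ of them occur with probability at least $1-8/k\ge3/4$. Each such $j$ has $P_j\ge h$.

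For small $\lambda$, all three statements hold with probability at least $1/2$. We work on this event, which does not depend on the estimator.

*The error.* Consider W-KRR with regularization parameter $\mu>0$. The weights are $v=w$ for Theorem 3(ii), and any function $v\ge0$ of the label for Theorem 4. In both cases $v/w$ takes a single value $\nu$ on the nonzero labels. The minimization separates over inputs, and its solution $f$ satisfies
$$
\frac{|f(x)|}M=\frac{\nu P_x}{\nu P_x+v(0)O_x+\mu/\lambda}\in\Big[\frac{\gamma P_x}{\gamma P_x+4},\ 4\gamma P_x\Big],\qquad\gamma=\frac\nu{v(0)+\mu/\lambda}.
$$

If $\gamma\le1/80$, then $|f(*)|\le M\epsilon_*/2$, while $|f_{\mathcal H}(*)|=M\epsilon_*$. The error is at least $\kappa M\lambda^r/2$.

If $\gamma>1/80$, then at least $k/4$ inputs $j$ have $|f(j)|\ge Mh/321$, while $f_{\mathcal H}(j)=M\epsilon\le Mh/642$. The error is at least
$$
\sqrt{k\pi/4}\;\frac{Mh}{642}=\frac{\kappa M\lambda^r}{1284}.
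$$

Both theorems follow with $c_0=\kappa M/1284$. ∎
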